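# When Distilling Is Easy and Deciding Is Hard: A Computational Separation in Perturbed Block MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privileged expert distillation trains a policy on the latent state of a simulator and then imitates it from observations. Song, Rohatgi, Singh and Bagnell introduced the perturbed Block MDP to compare this method with reinforcement learning (RL) that never sees the latent state. Distillation is faster in their experiments, but their running-time bounds for the two methods have the same form. We ask whether, in this model, RL can always match the speed of a successful distillation. Under the randomized Exponential Time Hypothesis, it cannot. We construct tabular instances of size $n$, with sensor noise at most $1/\log n$, for which: **(1)** the optimal latent policy is nearly decodable from a single frame, and training and cloning it gives value $1-o(1)$ in polynomial time; and **(2)** every learner without latent states needs time $n^{\widetilde\Omega(\log n)}$ to reach even value $1/n$. Frame-stacking matches the exponent up to powers of $\log\log n$. The proof gives a single observable process a latent description that depends on a secret, even though the sensor almost always reports the true state.

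## 1 Introduction

A simulator can show a learner the latent state of a partially observable Markov decision process (POMDP). *Privileged expert distillation* uses this access in two stages: it learns a good latent policy, and then trains a student to copy that policy from observations (Chen et al., 2019). Its main attraction is speed.

Song et al. (2025) study this method in the *perturbed Block MDP*, where each observation identifies the state except for a corruption of probability $\delta$. They bound the loss of distillation by a *decodability error*, measured along the student's own trajectories. They also analyze RL on windows of $L$ frames. Both of their algorithms take time exponential in $L$, so the speed advantage seen in their experiments has no counterpart in their theorems.

**Known advantages of latent state information.** Latent states can save exponentially many samples (Efroni et al., 2022; Lee et al., 2023; Cai et al., 2024). Those examples need sensors that hide the state for many steps. With the nearly perfect sensors considered here, polynomially many episodes already suffice without privileged information (Jin et al., 2020). Planning remains hard with informative sensors (Golowich et al., 2022a), but that hardness concerns a known model, so it applies to privileged learners too.

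This leaves a basic question about the model. *If the optimal expert of a perturbed Block MDP is decodable, so that distillation succeeds in polynomial time, can RL succeed in polynomial time as well?* One might expect so. The sensor nearly reveals the state, and a good policy needs no memory.

**Our contributions.**

1. We give a conditional superpolynomial separation between ordinary expert distillation and all RL algorithms (Proposition 3.2 and Theorem 3.3). To our knowledge, it is the first for tabular observable POMDPs. The obstacle is purely computational.
2. We show that the quasipolynomial cost of frame-stacking is nearly optimal even on these instances. The lower bound also holds when a near-optimal policy has decodability error exactly zero (Corollary 3.4).
3. Our main tool is a masking lemma (Lemma 4.4). It equips a secret latent description with a nearly perfect sensor, keeps one chosen trajectory decodable, and leaves the law of the observations independent of the secret.

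## 2 Preliminaries

We use the notation of Song et al. (2025). A POMDP has horizon $H$ and, at each step, at most $S$ states, $X$ observations and $A$ actions. Total reward lies in $[0,1]$, and $J(\pi)$ is its expectation under $\pi$. A *latent* policy acts on the current state $s_h$. An *executable* policy acts on the history $(x_{1:h},a_{1:h-1})$. The *advantage* of an action is $Q^\star_h(s,a)-V^\star_h(s)\le0$, computed in the latent MDP.

**Noisy sensors.** A POMDP has a *$\delta$-noisy sensor* if its states and observations form the same set and each state emits its own name with probability at least $1-\delta$. This is the simplest case of a $\delta$-perturbed Block MDP.

**Decodability error.** Let $\mathbf b_h$ be the posterior of $s_h$ given the history. For an executable policy $\pi$, let
$$\varepsilon_h^{\mathsf{decode}}(\pi)=\mathbb E^\pi\big[1-\|\mathbf b_h\|_\infty\big].$$
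The ideal student $\pi^{\mathsf{latent}}\circ\mathbf b$ draws a state from $\mathbf b_h$ and applies the expert to it. Its loss relative to the expert is at most twice its total decodability error (Song et al., 2025, Lemma 3.1).

**Learning with/without latent state information.** A privileged learner sees the states during training. An unprivileged learner sees only observations and rewards. Both must output an executable policy. The time needed to evaluate that policy counts toward the running time.

**Complexity assumption.** The randomized Exponential Time Hypothesis (rETH) says that, for some $c>0$, no bounded-error algorithm decides 3SAT on $N$ variables in time $2^{cN}$. We use the following standard consequence of sparsification (Impagliazzo et al., 2001), quasilinear PCPs (Dinur, 2007) and degree reduction (Papadimitriou and Yannakakis, 1991).

**Fact 2.1.** *Under rETH there are constants $\kappa\in\mathbb N$ and $\sigma,c_0>0$ with the following property. Consider 3CNF formulas on $m$ variables, each variable occurring in at most $\kappa$ clauses. Call a formula* far *if every assignment violates at least $\sigma m$ clauses. No bounded-error algorithm distinguishes satisfiable formulas from far ones in time $2^{m/(\log m)^{c_0}}$.*

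By padding, we take $m$ to be a large power of $4$. Logarithms are in base two.

**Appendices.** Appendix A discusses further related work. Appendices B–D contain the proofs.

## 3 Distillation Can Be Superpolynomially Faster than RL

We first describe a class of instances on which distillation should work well.

**Definition 3.1 (Distillable instances).** Put $\varepsilon=1/\log n$. The class $\mathfrak D_n$ consists of the POMDPs with $S,X,A,H\le n$ and an $\varepsilon$-noisy sensor that have a deterministic optimal latent policy $\pi^{\mathsf{latent}}$ with the following properties.

- **(D1) High value.** $J(\pi^{\mathsf{latent}})\ge1-\varepsilon$.
- **(D2) Decodability.** There are maps $\psi_h$ from observations to states such that
$$\sum_h\mathbb P^{\pi^{\mathsf{latent}}}[\psi_h(x_h)\ne s_h]\le\varepsilon.$$
Moreover, $\sum_h\varepsilon_h^{\mathsf{decode}}(\pi^{\mathsf{latent}}\circ\mathbf b)\le\varepsilon$.
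- **(D3) Uniqueness.** At each state that $\pi^{\mathsf{latent}}$ visits, every action either has the same reward and transition law as the expert's action, or has advantage at most $-1/n$.

The errors in (D2) are summed over the whole episode. Condition (D3) ensures that any accurate solver for the latent MDP finds this expert.

**Proposition 3.2.** *On $\mathfrak D_n$, tabular RL in the latent MDP followed by behavior cloning on single frames returns, with probability at least $0.9$, a policy of value at least $1-4\varepsilon$ in time $\mathrm{poly}(n)$.*

Our main result is that nothing comparable is possible without latent states.

**Theorem 3.3.** *Assume rETH. There is a constant $c$ such that no unprivileged learner runs in time*
$$n^{\log n/(\log\log n)^c}$$
*and, on every instance in $\mathfrak D_n$, returns with probability at least $1/2$ a policy of value at least $1/n$. This holds even if the learner can query the exact law of the next observation after any history.*

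For large $n$, these instances are $\delta$-perturbed Block MDPs for every fixed $\delta>0$. The last sentence of the theorem shows that the difficulty is not one of estimation.

A variant removes the decodability error altogether, at the price of exact latent optimality.

**Corollary 3.4.** *The same lower bound holds for POMDPs of size at most $n$ with an $\varepsilon$-noisy sensor in which some single-frame policy has value at least $1-\varepsilon$ and zero decodability error at every step.*

**Comparison with frame-stacking.** Corollary 3.1 of Song et al. (2025), which builds on Golowich et al. (2022b), gives suboptimality $(8\delta)^{L/3}\mathrm{poly}(S,X,H)$ in time $(XA/\delta)^{O(L)}\mathrm{poly}(H,S)$. On $\mathfrak D_n$ it is near-optimal in time $n^{O(\log n/\log\log n)}$. Theorem 3.3 matches this exponent up to powers of $\log\log n$. The separation is therefore about as large as the model allows.

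## 4 Hiding an Expert Behind a Nearly Perfect Sensor

Fix a formula as in Fact 2.1, and put $\delta=1/m$. Call an object *public* if it can be computed from the formula alone in time $2^{O(\sqrt m\log^3m)}$.

The latent model that we build depends on a satisfying assignment. The reduction never constructs this model. It only has to supply observations, and their law will be public.

### 4.1 Linear Games and Certificates

We begin with a decision problem that has no observations.

**Definition 4.1.** A *linear game* of length $T$ and dimension $d$ has finite move sets $\mathcal U_i$. Each move $a\in\mathcal U_i$ has a linear map $F_i(a)$ on $\mathbb R^d$ that preserves coordinate $0$, and a linear functional $\Lambda_i(a)$. A play $a_{1:T}$ has trajectory and cost
$$\xi^0=e_0,\qquad \xi^i=F_i(a_i)\xi^{i-1},\qquad \mathrm{cost}(a_{1:T})=\sum_{i=1}^T\Lambda_i(a_i)\xi^{i-1}.$$

**Definition 4.2.** Let $z$ be a play with trajectory $\zeta^i\in\{0,1\}^d$. A *certificate* for $z$ specifies, for each $0\le i<T$, vectors $t_0=\zeta^i,t_1,\dots,t_{N_i}$, linear functionals $f_0,\dots,f_{N_i}$, and a set $W_i$ of coordinates. Writing $\mathcal K_i$ for the cone generated by these vectors, we require:

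- **(C1)** $f_s(t_{s'})=\mathbf 1[s=s']$, and $\sum_sf_s(\xi)=\xi_0$ for all $\xi\in\mathbb R^d$.
- **(C2)** For all moves, $\Lambda_i(a)\ge0$ on $\math{K}_{i-1}$, and $F_i(a)\mathcal K_{i-1}\subseteq\mathcal K_i$ when $i<T$.
- **(C3)** The coordinates in $W_i$ are nonnegative on $\mathcal K_i$. Their sum is $0$ at $t_0$ and at least $1$ at every other $t_s$.

Think of the $t_s$ as latent states and of $f_s(\xi^i)$ as their probabilities. Under the play $z$, the state is $t_0$ with certainty. Costs are nonnegative in every state, so an expert who sees the state can improve on $z$ by at most $\mathrm{cost}(z)$.

**Lemma 4.3.** *There is a public linear game with $T=O(\sqrt m)$ and $|\mathcal U_i|\le8^{\sqrt m}$, together with public numbers $c_\star\ge1$ and $B=2^{O(\log^3m)}$, such that:*

1. *If the formula is satisfiable, some play $z$ of cost $c_\star$ has a certificate, and the numbers $N_i$ are public.*
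2. *If the formula is far, every play costs at least $m^4c_\star$.*

*The numbers $d$ and $m^4c_\star$, and the absolute values of all entries of the game and the certificate, are at most $B$.*

### 4.2 The Masking Lemma

The states of a certificate cannot simply report their names, because their frequencies would reveal $z$. We add further states whose sensor noise cancels this information.

We also add a coordinate $\eta$, called the *height*, and enlarge the cone to
$$\widehat{\mathcal K}_i=\{(\xi,\eta):\ \|\xi-\xi'\|_\infty\le\eta\ \text{ for some }\xi'\in\mathcal K_i\}.$$
This convex cone contains a fixed open set, whatever the certificate is.

**Lemma 4.4 (Masking).** *Fix a step $i$ of the certificate in Lemma 4.3. There is a public set $\mathcal Y$ containing a symbol $\bot$ and, for each $s\in\mathcal Y$,*

- *a linear* weight *$g_s$ that is nonnegative on $\widehat{\mathcal K}_i$,*
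- *a* payload *$v_s\in\widehat{\mathcal K}_i$, and*
- rates *$\rho(x\mid s)\ge0$ for $x\in\mathcal Y$,*

*such that $|\mathcal Y|$ and all entries are at most $B^{O(1)}$ in absolute value, and the following hold.*

- **(M1)** *$\rho(s\mid s)>0$ and $\sum_{x\ne s}\rho(x\mid s)\le\delta\rho(s\mid s)$.*
- **(M2)** *For each $x$, the linear map*
$$M_x(v)=\sum_sg_s(v)\,\rho(x\mid s)\,(1,v_s)$$
*is public. Moreover, $M_\bot(\xi,0)=\delta\,(\xi_0,\xi,0)$.*
- **(M3)** *At $v=(\zeta^i,0)$, the states of positive weight have rates with disjoint supports. One of them is $\bot$, with weight $1$, total rate $\delta$ and payload $(\zeta^i,0)$. The others have payloads of height at least $1$.*

The vector $M_x(v)$ records the probability of seeing $x$ and the mean payload given $x$. These will determine everything that an unprivileged learner observes.

### 4.3 The Hard Instance

Suppose the formula is satisfiable, and fix $z$ and its certificate. Let $\theta$ be a sufficiently small fixed power of $1/B$, and set
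$$q=\theta\delta,\qquad p_i=\theta q^{T-i}c_\star,\qquad Q=\lceil 1/(m^2p_1)\rceil .$$
The POMDP $\mathcal P_z$ consists of $Q$ rounds of $T+1$ steps. One final step then pays $1$ unless the agent is dead. There are no other rewards.

**States and observations.** Step $i$ of a round has three kinds of states.

- The states $\mathsf{safe}$ and $\mathsf{dead}$ are observed exactly.
- For $i\le T$, the *sensor states* come from Lemma 4.4 applied at step $i-1$. Each one except $\bot$ has two copies, with a *key* in $\{0,1\}$. A sensor state emits a symbol with probability proportional to its rates, and appends its key unless the symbol is $\bot$.
- For $i\ge2$ and $a\in\mathcal U_{i-1}$, there are *side states* $(a,0)$, $(a,1)$ and $(a,?)$. The first two have keys $0$ and $1$. Side states are observed exactly, except that $(z_{i-1},0)$ and $(z_{i-1},1)$ emit $(z_{i-1},?)$ with probability $\delta$.

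By (M1), this is a $\delta$-noisy sensor.

**Transitions.** The actions are the moves in $\mathcal U_i$, if $i\le T$, and two actions $\mathsf{exit}_0,\mathsf{exit}_1$. The states $\mathsf{safe}$ and $\mathsf{dead}$ persist under every action.

From a keyed state, an exit leads to $\mathsf{safe}$ if it matches the key and to $\mathsf{dead}$ otherwise. From $\bot$ or $(a,?)$, an exit leads to each with probability $1/2$. A move from a side state is fatal.

For a move $a$ from a sensor state with payload $(\xi,\eta)$, put $v'=(F_i(a)\xi,B^2\eta)$. The outcome is as follows.

| Outcome | Probability |
|---|---|
| next sensor state $s$, with a uniform key if $s\neq\bot$ (only for $i<T$) | $\theta\,g_s(v')\sum_x\rho(x\mid s)$ |
| $\mathsf{dead}$ | $\theta q^{T-i}\big(\Lambda_i(a)\xi+2B^2\eta\big)$ |
| the side game of $a$ | $4p_i/\delta$ |
| $\mathsf{safe}$ | the remainder |

The side game of $a$ starts at $(a,0)$ or $(a,1)$ uniformly, except that when $a\ne z_i$ it starts instead at $(a,?)$ with probability $\delta$.

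Each round begins at $\bot$ unless the agent is dead. That is, a transition to $\mathsf{safe}$ out of step $T+1$ is redirected to $\bot$.

By (C2), $v'\in\widehat{\mathcal K}_i$ for $i<T$, and the probability of death is at least $\theta q^{T-i}\eta\ge0$. We take $\theta$ small enough that the first three rows sum to at most $1$ and $m^4p_i\le1/2$.

The side games make the expert unique. After the move $z_i$, their noise lies in the sensor, where the expert is immune to it. After any other move it lies in the dynamics. An unprivileged learner cannot tell the two cases apart.

**Lemma 4.5.** *$\mathcal P_z\in\mathfrak D_n$ for a public $n=2^{\Theta(\sqrt m\log^3m)}$.*

**Lemma 4.6.** *The law of the next observation of $\mathcal P_z$, given any history and action, is public. Suppose a live agent starts a round and follows a sequence $a_{1:T}$ for as long as it sees only $\bot$. If the sequence contains an exit or costs at least $m^4c_\star$, the agent dies in that round with probability at least $m^4p_1$.*

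A policy that survives must therefore propose a cheap play in some round. A cheap play shows that the formula is not far, which gives Theorem 3.3.

## 5 Limitations and Future Work

The lower bound is conditional, and its exponent differs from the upper bound by powers of $\log\log n$. The instances have long horizons, many actions and stochastic transitions, so they do not give a separation under deterministic dynamics.

The latent states are designed around the solution. The theorem shows that sensor accuracy and on-policy decodability cannot by themselves guarantee efficient RL. It does not show that physical simulators help for the same reason.

Finally, Theorem 3.3 has an exactly optimal expert with small decodability error, while Corollary 3.4 has a nearly optimal expert with none. We do not know whether hardness persists when both properties are exact.

## A Additional Related Work

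**Hardness of planning and learning.** The closest lower bound is that of Golowich et al. (2022a). From it we take the outline of writing an assignment in blocks during a rare run of uninformative observations, and of amplifying by repetition. Our additional task is to make the optimal expert decodable without revealing it.

Hsu et al. (2007) show that planning can be NP-hard even when an optimal policy reaches few beliefs. This again concerns a known model. Golowich et al. (2024) separate RL from supervised learning under a cryptographic assumption, using Block MDPs with exponentially many observations. Dobson et al. (2026) give quasipolynomial planning under a condition also called decodability. Theirs is a property of the sensor, rather than of a policy's trajectories.

**Techniques.** That different latent models can generate the same observations is classical (Blackwell and Koopmans, 1957); see Shaw et al. (2026) for POMDPs. Describing such models by invariant cones goes back to Heller (1965), and the maps $M_x$ are observable operators in the sense of Jaeger (2000).

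The block-versus-group test below is a version of the free games of Aaronson et al. (2014). Reading a variable along a random line is the standard smooth local decoder for low-degree polynomials (Beaver and Feigenbaum, 1990; Katz and Trevisan, 2000).

## B Proof of Lemma 4.3

We build a game with a constant gap in cost, and then take a tensor power.

**Step 1: blocks and groups.** Write $k=\sqrt m=2^\nu$. Divide the variables into $k$ blocks of size $k$, each indexed by $\{0,1\}^\nu$.

Say that two clauses conflict if they touch a common block. Each clause conflicts with fewer than $G:=3\kappa k$ others. Greedy coloring therefore divides the clauses into $G$ groups, each of which touches any block in at most one clause.

For each group $l$, choose a set $U_l$ that has exactly three variables from every block and contains all variables of the group. For $b\in\{0,1\}^{U_l}$, let $\mathrm{viol}_l(b)$ be the number of clauses of the group that $b$ violates.

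**Step 2: tests.** Let $\mathbb F$ be a field of prime order in $(2\nu,4\nu]$. An assignment $a$ of one block has a multilinear extension $\tilde a:\mathbb F^\nu\to\mathbb F$.

A *test* is a triple $\omega=(l,u,y)$ with $u\in U_l$ and $y\in\mathbb F^\nu$. It belongs to group $l$ and to the block of $u$. Each group has $M=3k|\mathbb F|^\nu$ tests. For an assignment $a$ of that block, define
$$P_{\omega,a}(\lambda)=\tilde a(u+\lambda y).$$
This polynomial has degree at most $\nu$, and $P_{\omega,a}(0)=a_u$. A *record* is a pair $(\omega,P)$, where $P$ is any polynomial of degree at most $\nu$.

**Step 3: the base game.** The coordinates are $\xi_0$, one coordinate $\xi_l$ per group, and one coordinate $\xi_{\omega,P}$ per record. There are $2^{O(\log m\log\log m)}$ of them. Put $T=k+G$.

At step $i\le k$, the move is an assignment $a$ of block $i$, and it costs nothing. The map $F_i(a)$ adds $\xi_0$ to the coordinate $(\omega,P_{\omega,a})$ for every test $\omega$ of that block.

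At step $k+l$, the move is some $b\in\{0,1\}^{U_l}$. The vector is unchanged, and the cost is
$$\Lambda_{k+l}(b)\xi=2(\xi_0+\xi_l)+\frac{\mathrm{viol}_l(b)}{3k}\,\xi_0+\frac1M\sum_{\omega=(l,u,y)}\ \sum_{P:\,P(0)\ne b_u}\xi_{\omega,P}.\tag{1}$$

Along any play, the vector has entries in $\{0,1\}$ and $\xi_l=0$. Hence (1) equals
$$2+\frac{\mathrm{viol}_l(b)+\#\{u\in U_l:\ b\text{ and }a_{1:k}\text{ differ at }u\}}{3k}.$$
The clauses of a group share no variables. So the numerator is at least the number of them that $a_{1:k}$ violates. If the formula is far, the average of (1) over $l$ is therefore at least $2+\sigma/(9\kappa)$.

A satisfying assignment, followed by its restrictions to the sets $U_l$, gives a play $z$ for which each of these $G$ costs equals $2$.

**Step 4: the certificate.** For a record of block $i$, let $w(\omega,P)$ be the fraction of nonzero $\lambda\in\mathbb F$ at which $P$ and $P_{\omega,z_i}$ differ. Call the record *wrong* if $P\ne P_{\omega,z_i}$. Since $|\mathbb F|-1\ge2\nu$, a wrong record has $w\ge1/2$. Define
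$$D_l(\xi)=\frac1M\sum_{\omega\text{ in group }l}\ \sum_Pw(\omega,P)\,\xi_{\omega,P},\qquad \bar D=\frac1G\sum_lD_l.$$

For $i\le k$, let $\mathcal K_i$ be the set of $\xi$ satisfying:

1. $\sum_P\xi_{\omega,P}=\xi_0$ for each test of blocks $1,\dots,i$, and all record coordinates of later blocks vanish.
2. $\xi_l=D_l(\xi)-\bar D(\xi)$ for every $l$.
3. $\xi_0\ge0$, all wrong-record coordinates are nonnegative, and $\bar D(\xi)\le(i/k)\,\xi_0$.

For $i>k$, let $\mathcal K_i=\mathcal K_k$. Let $W_i$ be the set of wrong records in the blocks played so far. Its size does not depend on $z$.

*Conditions (C1) and (C3).* Take $i\le k$. A point of $\mathcal K_i$ is determined by $\xi_0$ and its coordinates in $W_i$. The slice $\xi_0=1$ is thus a simplex. One vertex is $\zeta^i$. For each $s\in W_i$ there is one further vertex $t_s$, whose only nonzero coordinate in $W_i$ is
$$(t_s)_s=\frac{iGM}{k\,w(s)}\in[1,2GM].$$
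Set $f_s(\xi)=\xi_s/(t_s)_s$ and $f_0=\xi_0-\sum_{s\in W_i}f_s$. This gives (C1) and (C3), with all entries at most $2GM$ in absolute value.

*Invariance.* For $\lambda\ne0$ and uniform $y$, the point $u+\lambda y$ is uniform, whatever $u$ is. A move $a$ at step $i\le k$ therefore increases every $D_l$ by the same amount, namely
$$\frac{\xi_0}{k}\,\Pr_{y\in\mathbb F^\nu}[\tilde a(y)\ne\tilde z_i(y)]\le\frac{\xi_0}k.$$
So all three constraints pass from $\mathcal K_{i-1}$ to $\mathcal K_i$.

*Nonnegative costs.* On $\mathcal K_k$ we have $\xi_0+\xi_l=\xi_0-\bar D+D_l\ge D_l$. For each test $\omega$, only its correct record can be negative. That coordinate equals $\xi_0$ minus the wrong ones, so it is at least $-2\sum_Pw(\omega,P)\xi_{\omega,P}$. The last term of (1) is thus at least $-2D_l$, and (1) is nonnegative. This proves (C2).

**Step 5: amplification.** Choose $r=O(\log m)$ with $(1+\sigma/(18\kappa))^r\ge m^4$. Replace each $F_i(a)$ and $\Lambda_i(a)$ by its $r$-th tensor power, and let $(0,\dots,0)$ be the new coordinate $0$.

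The play $z$ now costs $c_\star=G2^r$. If the formula is far, Jensen's inequality shows that every play costs at least $G(2+\sigma/(9\kappa))^r\ge m^4c_\star$.

For the certificate, take all $r$-fold tensor products of the $t_s$ and of the $f_s$. Conditions (C1) and (C2) follow by multilinearity. For (C3), use the coordinates in $(W_i\cup\{0\})^r$ other than $(0,\dots,0)$. They are nonnegative on each generator $t_{s_1}\otimes\dots\otimes t_{s_r}$, and their sum there is
$$\prod_{j=1}^r\Big(1+\sum_{\alpha\in W_i}(t_{s_j})_\alpha\Big)-1.$$
This is $0$ if every $s_j=0$, and at least $1$ otherwise. The dimension and all entries are $2^{O(\log^3m)}$. ∎

## C Proof of Lemma 4.4

We drop the index $i$. *Bounded* means at most $B^{O(1)}$ in absolute value. The numbers $C_0,C,C_1,\dots,C_4$ are fixed powers of $B$, chosen in this order, so they are public. Note that $1/\delta\le B$. By (C1), $N<d$ and $(t_s)_0=1$.

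**Step 1: core states.** For $0\le s\le N$, create a state with payload $(t_s,0)$ and weight
$$g_s(\xi,\eta)=f_s(\xi)+B^2\eta.$$
This weight is nonnegative on $\widehat{\mathcal K}$, because $f_s\ge0$ on $\mathcal K$ and its coefficients have $\ell_1$ norm at most $B^2$.

The residual $\mathrm{res}(\xi,\eta)=\xi-\sum_{s=0}^Ng_s(\xi,\eta)\,t_s$ is linear, has bounded coefficients, and vanishes on $\mathcal K\times\{0\}$. Hence $\|\mathrm{res}\|_\infty\le C_0\eta$ on $\widehat{\mathcal K}$. For each coordinate $\alpha$ and each sign, create a state with payload $(\pm e_\alpha,1)$ and weight $(C_0\eta\pm\mathrm{res}_\alpha)/2$.

Summing over all the states created so far gives
$$\sum_sg_s(\xi,\eta)\,(1,v_s)=\Big(\xi_0+\big((N+1)B^2+dC_0\big)\eta,\ \ \xi,\ \ dC_0\eta\Big),\tag{2}$$
which is public. Name the state $s=0$ by $\bot$, and call the others *core states*. Their number is public, and their weights vanish at $(\zeta,0)$.

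**Step 2: a public list of functionals.** Let $\mathcal L$ consist of
$$\ell_{\alpha,b}(\xi,\eta)=\xi_\alpha-b\,\xi_0+2\eta$$
for all coordinates $\alpha$ and all $b\in\{0,1\}$. Define two sublists that depend on the certificate:
$$\mathcal Z=\{\ell_{\alpha,\zeta_\alpha}\}_\alpha,\qquad \mathcal W=\{\ell_{\alpha,0}:\alpha\in W\}\cup\{\ell_{0,1}\}\subseteq\mathcal Z.$$
Here $\ell_{0,1}=2\eta$. The $d$ members of $\mathcal Z$ vanish at $(\zeta,0)$. Any bounded functional that vanishes there is a bounded combination of $\eta$ and the $\xi_\alpha-\zeta_\alpha\xi_0$, and hence of $\mathcal Z$.

Put $\Sigma=\sum_{\ell\in\mathcal W}\ell$ and $\mu=4B^2(\xi_0+2\eta)$. We claim that, on $\widehat{\mathcal K}$,
$$\ell\ge0\ \ (\ell\in\mathcal W),\qquad |\ell|\le2B\Sigma\ \ (\ell\in\mathcal Z),\qquad \max\{\Sigma,|\ell|\}\le\mu\ \ (\ell\in\mathcal L).\tag{3}$$

Take $\xi'\in\mathcal K$ within $\eta$ of $\xi$. Condition (C3) gives the first inequality, and also
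$$\Sigma\ge2\eta+\sum_{s\ge1}f_s(\xi').$$
The second follows because $\|\xi'-\xi'_0\zeta\|_\infty\le2B\sum_{s\ge1}f_s(\xi')$. The third follows from $\|\xi'\|_\infty\le B\xi'_0$, which gives $\|(\xi,\eta)\|_\infty\le B(\xi_0+2\eta)$.

**Step 3: public payloads.** Let $V_0=(0,2)\in\mathbb R^{d+1}$ and $d'=2d+2$. Let $V_1,\dots,V_{d'}$ be $V_0$ plus or minus each standard basis vector. All these points lie in $\widehat{\mathcal K}$ and have height at least $1$.

The vectors $(1,V_j)$ with $j\ge1$ have mean $(1,V_0)$, and every bounded vector is a bounded combination of them. So for each core state $s$ we can write
$$g_s(v)\,(1,v_s)=\sum_{\ell\in\mathcal Z}\ \sum_{j=1}^{d'}c_{s\ell j}\,\ell(v)\,(1,V_j),\qquad |c_{s\ell j}|\le C,\tag{4}$$
where we also take $C\ge2B$.

**Step 4: the sensor.** The table lists all states. The index $j$ ranges over $1,\dots,d'$ in the states $(\ell,\pm,j)$, and over $0,\dots,d'$ elsewhere. Rates that are not listed are zero.

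| State | Weight | Payload | Own rate | Other rates |
|---|---|---|---|---|
| $\bot$ | $g_0$ | $(\zeta,0)$ | $\delta$ | |
| core $s$ | $g_s$ | $v_s$ | $1$ | $\delta$ on $\bot$ |
| $(\ell,\pm,j)$, $\ell\in\mathcal Z$ | $C\Sigma\pm\ell$ | $V_j$ | $C_1$ | $(C\mp c_{s\ell j})/2$ on each core $s$ |
| $(\ell,\pm,j)$, $\ell\in\mathcal L\setminus\mathcal Z$ | $C\mu\pm\ell$ | $V_j$ | $C_1$ | |
| $\circ_0$ | $\mu-\Sigma$ | $V_0$ | $C_2$ | $C^2dd'$ on each core $s$ |
| $\circ_j$, $j\ge1$ | $\mu-\Sigma$ | $V_j$ | $C_2$ | $CC_1$ on each $(\ell,\pm,j)$, $\ell\in\mathcal Z$ |
| $[\ell,j]$, $\ell\in\mathcal W$ | $\ell$ | $V_j$ | $C_3$ | $C_2$ on $\circ_j$ |
| $[\ell,j]$, $\ell\in\mathcal L\setminus\mathcal W$ | $\mu+\ell$ | $V_j$ | $C_3$ | |
| $\bullet_j$ | $\mu$ | $V_j$ | $C_4$ | $C_3$ on each $[\ell,j]$, $\ell\in\mathcal W$ |

The set of names is public, and the weights are nonnegative by (3). The first two rows satisfy (M1). In each later row, the other rates are bounded in terms of constants chosen before the own rate. So we can choose $C_1,\dots,C_4$ in turn to satisfy (M1).

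**Step 5: cancellation.** The map $M_\bot$ is $\delta$ times (2), as required.

For a core symbol $s$, the two states $(\ell,\pm,j)$ with $\ell\in\mathcal Z$ together contribute
$$\big(C^2\Sigma-c_{s\ell j}\,\ell\big)(1,V_j).$$
Sum over $\ell$ and $j$, and add the contribution (4) of $s$ itself. The result is $C^2dd'\,\Sigma\,(1,V_0)$. The state $\circ_0$ then replaces $\Sigma$ by $\mu$. The remaining symbols are read directly from the table. Altogether,
$$\begin{aligned}
M_s&=C^2dd'\mu\,(1,V_0), & M_{(\ell,\pm,j)}&=C_1(C\mu\pm\ell)(1,V_j),\\
M_{\circ_j}&=C_2\mu\,(1,V_j), & M_{[\ell,j]}&=C_3(\mu+\ell)(1,V_j),\\
M_{\bullet_j}&=C_4\mu\,(1,V_j).
\end{aligned}$$
These formulas hold whether or not $\ell$ belongs to $\mathcal Z$ or $\mathcal W$. This proves (M2).

**Step 6: decodability.** At $(\zeta,0)$, the core weights, $\Sigma$ and all members of $\mathcal Z$ vanish. So the second, third and seventh rows have weight zero. The states in the remaining rows have pairwise disjoint supports, and each one except $\bot$ has some $V_j$ as its payload. Since $g_0(\zeta,0)=1$, this proves (M3). ∎

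## D Proofs for the Separation

### D.1 Proof of Lemma 4.5

Let $\pi^z$ play $z_i$ at $\bot$, the matching exit at each keyed state, and $\mathsf{exit}_0$ elsewhere.

Define *risk* as the probability of dying in the remainder of the current round. Every surviving agent starts the next round in the same state. A latent policy that minimizes risk from every state is therefore optimal.

**Optimality.** At a keyed state, $\pi^z$ has risk zero. At $(a,?)$, the smallest possible risk is $1/2$, and $\pi^z$ attains it.

Consider $\bot$ at step $i$. When $i<T$, the move $z_i$ returns to $\bot$ with probability $q$, by (M3). Every other live outcome has risk zero. So the risk of $\pi^z$ is
$$\sum_{j\ge i}q^{j-i}\,\theta q^{T-j}\Lambda_j(z_j)\zeta^{j-1}\le p_i.$$
Any other move $a$ reaches $(a,?)$ with probability $4p_i$, so it has risk at least $2p_i$. An exit has risk $1/2\ge2p_i$. Hence $\pi^z$ is optimal, and
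$$J(\pi^z)\ge1-Qp_1\ge1-2/m^2.$$

**Uniqueness.** At $\bot$, every other action has excess risk at least $p_i\ge\theta q^T$. The other sensor states that $\pi^z$ visits have payloads of height at least $1$, by (M3). A move from one of them has risk at least $\theta q^T$, and the wrong exit is fatal. At the side states that $\pi^z$ visits, every other action is fatal. At all remaining visited states the actions are equivalent.

The optimal value at the start of the next round is at least $1/2$. So each inequivalent action has advantage at most $-\theta q^T/2$.

**Decodability.** Under $\pi^z$, a sensor state at step $i+1\geq2$ is reached only from $\bot$ by the move $z_i$, for which $v'=(\zeta^i,0)$. By (M3), its observation identifies it.

The only ambiguous observations are thus the symbols $(z_i,?)$. Their expected number is at most
$$Q\sum_{i=1}^Tq^{i-1}\cdot4p_i=4TQp_1\le\frac{8T}{m^2}\le\frac1m.$$

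The student $\pi^z\circ\mathbf b$ acts as $\pi^z$ does, except at these symbols. There it takes a random exit, and the resulting state is again known. The same expression therefore bounds its total decodability error.

**Size.** Each of $S$, $X$, $A$, $H$ and $2/(\theta q^T)$ is at most $B^{O(T)}$. Choose $n=2^{\Theta(\sqrt m\log^3m)}$ above all of them. Since $1/m\le1/\log n$, the instance belongs to $\mathfrak D_n$. ∎

### D.2 Proof of Lemma 4.6

Whenever the current observation is a sensor symbol, we maintain the conditional mean $v$ of the payload. At the start of a round, $v=(e_0,0)$.

The outcome probabilities of a move are affine in the payload, so their conditional means are found by evaluating them at $v$. Form $v'$ from $v$ as in Section 4.3. The probability of the next sensor symbol $x$ is $\theta$ times the first coordinate of $M_x(v')$. If $x\ne\bot$, it carries an independent uniform key. The new mean payload is the rest of $M_x(v')$ divided by its first coordinate. All of this is public by (M2).

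The probabilities of death and of entering a side game are also public, and hence so is that of $\mathsf{safe}$. Every side game shows "$?$" with probability $\delta$, and a uniform key otherwise.

A displayed key is always correct. When a sensor or side state displays no key, it either has none or has a conditionally uniform one. An exit then succeeds with probability $1/2$. Rewards are determined by observations. This proves the first claim.

Now suppose the agent has played moves $a_{1:i-1}$ and seen only $\bot$. By the formula for $M_\bot$, this event has probability $q^{i-1}$, and on it $v=(\xi^{i-1},0)$.

If the first exit occurs at step $i$, the agent dies with probability at least
$$q^{i-1}/2\ge q^{i-1}m^4p_i=m^4p_1.$$
If there is no exit, it dies with probability at least
$$\sum_{i=1}^Tq^{i-1}\,\theta q^{T-i}\Lambda_i(a_i)\xi^{i-1}=p_1\,\frac{\mathrm{cost}(a_{1:T})}{c_\star}.\qquad∎$$

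### D.3 Proofs of Theorem 3.3 and Corollary 3.4

Suppose such a learner exists. Given a formula, run the learner against the public simulator of Lemma 4.6, which also answers its queries. Stop the trial if the time bound is exceeded or the simulator produces an invalid probability. Neither happens for a satisfiable formula. All numbers are rationals of $\mathrm{poly}(n)$ bits, so sampling errors can be made negligible.

Draw and fix the random seed of the returned policy, and simulate one episode. At the start of each live round, compute the $T$ actions that the policy would take on seeing only $\bot$. Accept if they contain no exit and cost less than $m^4c_\star$.

If the formula is far, we never accept, by Lemma 4.3.

If it is satisfiable, the learner has interacted with $\mathcal P_z\in\mathfrak D_n$. By Lemma 4.6, the probability that the episode survives every round without an acceptance is at most
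$$(1-m^4p_1)^Q\le e^{-m^2}\le\frac1{2n}.$$
With probability at least $1/2$, the policy survives with probability at least $1/n$. So each trial accepts with probability at least $1/(4n)$, and $8n$ trials suffice.

The total running time is
$$\mathrm{poly}(n)\cdot n^{\log n/(\log\log n)^c}=2^{O(m(\log m)^{6-c})}.$$
For $c=c_0+7$, this contradicts Fact 2.1. ∎

For Corollary 3.4, redirect all side games to $\mathsf{safe}$. The computations in D.1 show that $\pi^z$ still has value at least $1-2/m^2$. It now meets no ambiguous observation, so it is a single-frame policy with zero decodability error. Lemma 4.6 and the reduction are unchanged. ∎

### D.4 Proof of Proposition 3.2

Put $\alpha=\varepsilon/(10n^2)$. With probability at least $0.95$, tabular RL finds a deterministic latent policy $\pi'$ within $\alpha$ of optimal in polynomial time (Kearns and Singh, 2002; Dann and Brunskill, 2015).

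Couple the runs of $\pi'$ and $\pi^{\mathsf{latent}}$. By (D3), their states and observations agree until $\pi'$ takes an action of advantage at most $-1/n$. The suboptimality of $\pi'$ equals minus its expected total advantage, so this event has probability at most $n\alpha$. Consequently,
$$\sum_h\mathbb P^{\pi'}[\psi_h(x_h)\ne s_h]\le\varepsilon+n^2\alpha=1.1\,\varepsilon.$$

Under $\pi'$, draw an independent action from the conditional law of $a_h$ given $x_h$. It can differ from $a_h$ only if one of the two differs from $\pi'_h(\psi_h(x_h))$. The probabilities of disagreement therefore sum to at most $2.2\varepsilon$.

Behavior cloning uses the empirical conditional law instead. With $\mathrm{poly}(n)$ demonstrations, and with probability at least $0.95$, each empirical law of $(x_h,a_h)$ is within total variation $\alpha$ of the truth. The conditional laws then differ by at most $2\alpha$ on average over $x_h$.

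Coupling the student with $\pi'$ until their first disagreement gives a value of at least
$$1-\varepsilon-\alpha-2.2\varepsilon-2n\alpha\ge1-4\varepsilon.\qquad∎$$
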